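\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\0}{\mathbf{0}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coker}{coker}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A classification of the smooth linearizations of square complex matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial eigenvalue problem $P(\lambda)x=\0$ is usually solved by a formula that turns $P$ into a pencil, or into a polynomial of low degree, with the same eigenvalues. This paper classifies such formulas for complex $n\times n$ polynomials of grade $k$, $n\geq 2$. We assume only that the $nk\times nk$ pencil is a $C^\infty$ function of the real and imaginary parts of the data, defined for all $P$ with norm in some interval, and that its determinant is $\det P$ times a smooth nonvanishing function of the data. Up to a smooth strict equivalence there are exactly $(n+2)k$ such formulas: $k$ block Kronecker pencils of $P$, $k$ of $P^T$, and $nk$ of the scalar polynomial $\det P$. A dichotomy follows for reductions to any grade. Either the formula preserves all elementary divisors, shifts the minimal indices by constants and is norm-wise backward stable, with a formula dependent constant that is uniform on compact sets, or it can turn an error $\varepsilon$ into a backward error of order $\varepsilon^{1/n}$. The rank of one matrix decides which case holds. Formulas that are undefined on a complex algebraic set are classified near the regular polynomials of their domain.
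\end{abstract}

\section{Introduction and preliminaries}
\noindent We study the ways in which the \emph{polynomial eigenvalue problem}
\begin{equation}\label{eq:PEP}
P(\lambda)x=(\lambda^kA_k+\cdots+\lambda A_1+A_0)x=\0,\qquad A_i\in\C^{n\times n},
\end{equation}
can be reduced to a problem of another degree with the same eigenvalues. The coefficients have no special structure, and $n\geq2$, $k\geq 1$ throughout. Our goal is a complete list of the reductions that depend smoothly on the data, together with a test that tells which of them are backward stable.

Such a reduction is the first step of most dense solvers for (\ref{eq:PEP}), and many have been proposed. Besides the Frobenius companion forms, there are the vector spaces of linearizations \cite{MMMM}, the Fiedler pencils and their relatives \cite{Fiedler}, \cite{BDPSZ}, and the block Kronecker pencils \cite{DLPV}. There are also quadratifications and, more generally, $\ell$-ifications \cite{DDM}, \cite{DPV}, some of them nonlinear in the coefficients \cite{HLS}, \cite{DHP}. For each new family one has to ask again whether it preserves the Jordan structure, what it does to the minimal indices, and whether rounding errors can be pushed back into the $A_i$'s.

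\subsection{Linearizations and backward stability}
Let $\Pol_{n,k}$ be the space of the polynomials (\ref{eq:PEP}), with the norm $\|P\|=(\sum_i\|A_i\|_F^2)^{1/2}$. The leading coefficient may vanish, and $k$ is called the \emph{grade}. To include the point at infinity, we also write $P(z)=\sum_i\alpha^i\beta^{k-i}A_i$, where $z=(\alpha,\beta)\neq\0$ represents the point $\lambda=\alpha/\beta$ of the Riemann sphere $\PP$. In local statements, $z$ is normalized by $\beta=1$ or by $\alpha=1$. We regard $\det P$ as an element of $\Pol_{1,nk}$, and $P$ is \emph{regular} if $\det P\neq0$.

A square polynomial of grade $\ell$ is a \emph{strong $\ell$-ification} of $P$ if it has the same finite and infinite elementary divisors as $P$, and the same number of left and of right minimal indices \cite[Theorem 4.1]{DDM}. For $\ell=1$ it is a \emph{strong linearization}.

\subsubsection{Block Kronecker pencils}\label{SSS=BK}
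Let $R_m(\lambda)$ be the $m\times(m+1)$ bidiagonal pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal. Its null space is spanned by $\Lambda_m(\lambda)=(\lambda^m,\ldots,\lambda,1)^T$. For $G=\sum_i\lambda^iG_i\in\Pol_{p,d}$, $0\leq j\leq d-1$ and $q=d-1-j$, set
\begin{equation}\label{eq:Kj}
K_j(G)=\begin{pmatrix} M & R_j^T\otimes I_p\\ R_q\otimes I_p&\0\end{pmatrix},\qquad
M=\begin{pmatrix}\lambda G_d+G_{d-1}&G_{d-2}&\cdots&G_j\\ &&&G_{j-1}\\ &\0&&\vdots\\ &&&G_0\end{pmatrix}.
\end{equation}
Here $M$ has $(j+1)\times(q+1)$ blocks, and $(\Lambda_j^T\otimes I_p)M(\Lambda_q\otimes I_p)=G$. The pencils $K_0$ and $K_{d-1}$ are the two Frobenius forms. We need two known properties \cite[\S 3, \S 4]{DLPV}.
\begin{itemize}
\item[(K1)] $K_j(G)=U(G\oplus I)V$, where the entries of $U$, $V$ are polynomials in $\lambda$ and in the entries of the $G_i$'s, and $\det U$, $\det V$ are nonzero constants. The same holds for the reversals.
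\item[(K2)] $K_j(G)$ is a strong linearization of $G$. Its left minimal indices are those of $G$ increased by $j$, and its right minimal indices are those of $G$ increased by $d-1-j$.
\end{itemize}

\subsubsection{Weak norm-wise backward stability}
Let $L_P$ be the pencil that some formula assigns to $P$. The QZ algorithm returns the spectral data of $L_P+\Delta L$, where $\Delta L$ is small but has none of the structure of $L_P$. To interpret the result in terms of $P$, one needs
\begin{equation}\label{eq:weak}
(I+\Xi_1)(L_P+\Delta L)(I+\Xi_2)=L_{P+\Delta P},\qquad
\|\Delta P\|,\ \|\Xi_1\|_F,\ \|\Xi_2\|_F\leq\kappa\|\Delta L\|.
\end{equation}
For $\|P\|=1$ this is the \emph{weak norm-wise backward stability} of \cite{DSG}. Results of this kind have been proved one family at a time: for the Frobenius forms in \cite{VDD}, for the block Kronecker pencils in \cite{DLPV}, and for a class of $\ell$-ifications in \cite{VDDop}. Bounding each $\Delta A_i$ relative to $A_i$ is a separate problem, see e.g. \cite{DSG}, \cite{Perez}, and we do not treat it here.

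\subsection{Are there any other linearizations?}
Our starting point is an observation of Drma\v{c} and \v{S}ain Glibi\'{c} \cite{DSG}. They linearize a quartic in two stages, through a quadratic polynomial, and they note that the result is once more a permuted block Kronecker pencil. This is how they obtain a bound of the type (\ref{eq:weak}). The same has happened before: the Fiedler-like families, which were found by factoring companion matrices, turned out to be permuted block minimal bases pencils \cite{BDPSZ}, \cite{DLPV}.

One may suspect that this only reflects the habit of building pencils by copying coefficients into blocks. An algorithm can also multiply the coefficients, conjugate them, take norms and square roots, or treat the entries of one $A_i$ in different ways. Could that lead to an essentially different linearization? We show that it cannot, as long as the result depends smoothly on the data and is defined for all normalized $P$. The only other possibilities are to transpose the problem or to pass to its characteristic polynomial.

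\section{A classification of the smooth reductions}\label{S=main}

\subsection{Reductions}
In this paper \emph{smooth} means $C^\infty$ in the real and imaginary parts of the arguments. No analyticity is assumed.

\begin{definition}
Let $\Omega\subset\Pol_{n,k}$ be open, and let $N\ell=nk$. A \emph{reduction of grade $\ell$} on $\Omega$ is a smooth map $P\mapsto Q_P\in\Pol_{N,\ell}$ such that
\begin{equation}\label{eq:det}
\det Q_P(\lambda)=c(P)\det P(\lambda),
\end{equation}
where $c$ is smooth and nowhere zero. If $\ell=1$ we speak of a \emph{pencil reduction}. Two pencil reductions $L$, $K$ are \emph{equivalent} if $L_P(\lambda)=U(P)K_P(\lambda)V(P)$, with nonsingular matrices $U(P)$, $V(P)$ that are smooth in $P$ and independent of $\lambda$.
\end{definition}

For regular $P$, (\ref{eq:det}) says only that $Q_P$ and $P$ have the same eigenvalues in $\PP$, with the same algebraic multiplicities. Nothing is required of the eigenvectors or of the Jordan structure. Any formula that is polynomial in the entries of the $A_i$'s and has this property for all regular $P$ is a reduction on $\Pol_{n,k}$. Indeed, $c$ is then a rational function without zeros or poles outside the set $\det A_0=\det A_k=0$. That set has codimension two, so $c$ is constant.

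We consider two kinds of domains. A \emph{shell} is a set
\[
\{P:\ a<\|P\|<b\},\qquad -\infty\leq a<b\leq\infty,\quad b>0 .
\]
This includes the whole space, a ball, and a neighborhood of the normalized polynomials. A \emph{Zariski open set} is the complement of a proper complex algebraic subset. Such domains accommodate formulas that divide by $\|A_i\|_F$ or invert a coefficient.

\subsection{The main results}
\begin{theorem}\label{TM=main}
Let $n\geq2$. Every pencil reduction on a shell is equivalent to exactly one of the following $(n+2)k$ reductions:
\[
K_j(P),\ \ 0\leq j<k;\qquad K_j(P^T),\ \ 0\leq j<k;\qquad K_j(\det P),\ \ 0\leq j<nk .
\]
\end{theorem}

\begin{theorem}\label{TM=Zariski}
Let $n\geq2$, and let $L$ be a pencil reduction on a Zariski open set $\Omega$. For one of the maps $G(P)=P$, $G(P)=P^T$, $G(P)=\det P$, the reductions $L_P$ and $K_0(G(P))$ are equivalent in a neighborhood of each regular polynomial in $\Omega$. If $\Omega=\{P:\det A_k\neq0\}$, they are equivalent on all of $\Omega$.
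\end{theorem}

If $Q$ is a reduction of any grade, then $K_0(Q_P)$ is a pencil reduction. So these theorems also apply to quadratifications, to $\ell$-ifications and to their compositions. The numerical consequence is Theorem \ref{TM=stability}. It shows that a reduction on a shell is a backward stable strong $\ell$-ification as soon as one matrix $Q_P(z)$ has nullity at least two.

\subsubsection{Relation to earlier work}
The closest published results that we know of concern particular families, scalar polynomials, or constant matrices. For regular $P$, a regular pencil in one of the vector spaces of \cite{MMMM} is automatically a strong linearization. In \cite{BDPSZ} and \cite{DPV}, known constructions are gathered in a common block form. De Ter\'an and Hernando \cite{DH} impose (\ref{eq:det}) on pencils that depend polynomially on a scalar polynomial, and they determine the Smith form; there the three maps $G$ coincide. Baribeau and Ransford \cite{BR} proved that a spectrum preserving $C^1$ diffeomorphism between open sets of matrices sends each matrix to a similar one. We ask for more derivatives, but not for invertibility, and we obtain smooth transformation matrices.

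Several ideas in the proof come from other fields. The three cases have an algebraic counterpart in a theorem of Bruns, by which the ring of the generic determinantal hypersurface has three maximal Cohen--Macaulay modules of rank one \cite[\S 9]{BV}. Goryunov and Mond \cite{GM} used the resolution of the submaximal minors in the study of matrix singularities. The integration in \S\ref{SS=Frobenius} is the homotopy method of Thom, Mather and Moser. Recovering a pencil from its cokernel, as in \S\ref{SS=dbar}, is the idea of Beilinson's resolution on $\PP$.

\subsubsection{Outline of the paper}
In \S\ref{S=local} we find the form of a reduction near one point $(P,z)$, with transformations that may depend on $z$. In \S\ref{S=global} we patch these transformations together and remove their dependence on $z$. The obstruction to patching is the integer $j$. Backward errors are analyzed in \S\ref{S=BackError}, and \S\ref{S=examples} contains examples, in particular for the quartic problem.

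\section{The local structure of a reduction}\label{S=local}
In this section all functions are smooth and defined near a point $x_0$ of a real manifold, and neighborhoods are shrunk when necessary. A matrix function $Y$ with values in $\C^{r\times r}$ is a \emph{submersion} if its real differential at $x_0$ is onto. The real and imaginary parts of its entries can then be completed by real functions $s=(s_1,s_2,\ldots)$ to local coordinates. The example to keep in mind is $(P,z)\mapsto P(z)$.

\subsection{Two linear matrix equations}
We use the following classical results. In (A), (C) and (D), $Y$ is an $r\times r$ matrix of indeterminates, $r\geq2$.
\begin{itemize}
\item[(A)] The minors of $Y$ of order $r-1$ generate a prime ideal of height $4$ in $\C[Y]$ \cite[\S 2]{BV}.
\item[(B)] In a Noetherian ring, the ideal generated by the minors of order $\rho-1$ of a $\rho\times\rho$ matrix, $\rho\geq 2$, has height at most $4$ if it is proper \cite{EN}.
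\item[(C)] Every polynomial solution $Z$ of $\tr(\adj(Y)Z)=0$ has the form $Z=SY+YT$ with polynomial matrices $S$, $T$. This is part of the exactness of the Gulliksen--Neg\aa rd complex \cite{GN}, \cite[\S 2.D]{BV}.
\item[(D)] A complex linear map $\Phi$ of $\C^{r\times r}$ with $\det\Phi(Y)=c\det Y$, $c\neq0$, is $Y\mapsto UYV$ or $Y\mapsto UY^TV$, with nonsingular $U$, $V$ \cite{Frobenius}.
\item[(E)] The ring of germs of smooth functions is flat over the ring of germs of real analytic functions \cite[Chapter VI]{Malgrange}.
\end{itemize}
The ring of complex valued real analytic germs in the coordinates $(Y,s)$ is the convergent power series ring in $Y$, $\overline Y$, $s$, which is flat over $\C[Y]$. Hence (E) has the following consequence. Every smooth solution of a homogeneous linear system with coefficients in $\C[Y]$ is locally a linear combination of polynomial solutions, with smooth coefficients.

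\begin{lemma}\label{LM=equations}
Let $Y$ be an $r\times r$ submersion with $Y(x_0)=\0$, and let $Z$, $X$, $X'$ be smooth.
\begin{itemize}
\item[(a)] If $\tr(\adj(Y)Z)=0$, then $Z=SY+YT$ with smooth $S$, $T$.
\item[(b)] If $XY=YX'$, then $X=gI+YW$ with a smooth scalar $g$ and a smooth matrix $W$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $r=1$ is trivial. For $r\geq2$ it suffices to consider polynomial solutions, and then (a) is (C).

In (b), let $Y$ have nullity one, with left null vector $y^T$. Then $y^TXY=\0$, so $y^TX$ is a multiple of $y^T$. Thus $\adj(Y)X=g\adj(Y)$, where $g$ is a regular function on the smooth part of the hypersurface $\det Y=0$. This hypersurface is normal, because its singular set has codimension three in it. So $g$ is the restriction of a polynomial, again denoted by $g$. Now $\adj(Y)(X-gI)$ vanishes on the hypersurface, and it therefore equals $\det(Y)W$ with a polynomial matrix $W$. Multiplying by $Y$ from the left and cancelling $\det Y$ gives the claim.
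\end{proof}

\subsection{A nonlinear version of the theorem of Frobenius}\label{SS=Frobenius}
For square matrix functions we write $F\approx G$ if $F\oplus I=U(G\oplus I)V$ near $x_0$, with smooth nonsingular $U$, $V$ and identity matrices of suitable orders.

If $F(x_0)$ has nullity $\rho$, then a constant equivalence followed by block elimination gives $F=U(F_0\oplus I)V$. Here the Schur complement $F_0$ is of order $\rho$, and $F_0(x_0)=\0$. We call $F_0$ a \emph{core} of $F$. In suitable bases, its differential at $x_0$ is the compression
\begin{equation}\label{eq:compression}
dF(x_0):\ \ker F(x_0)\longrightarrow\coker F(x_0).
\end{equation}
In particular, a core of a submersion is a submersion. By the product rule, passing to $G\approx F$ changes (\ref{eq:compression}) only by constant nonsingular factors.

\begin{theorem}\label{TM=local}
Let $Y$ be a square submersion with $\det Y(x_0)=0$ and with core $Y_0$. Let $F$ be a smooth square matrix function of any order, such that $\det F=u\det Y$ with smooth $u$, $u(x_0)\neq0$. Then, near $x_0$,
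\begin{equation}\label{eq:localform}
F=U(G_0\oplus I)V,\qquad G_0\in\{Y_0,\ Y_0^T,\ \det Y_0\},
\end{equation}
with smooth nonsingular $U$, $V$. Accordingly, $F\approx Y$, $F\approx Y^T$ or $F\approx\det Y$. If $Y(x_0)$ has nullity at least two, only one of these three relations holds.
\end{theorem}
\begin{proof}
Replace $Y$ and $F$ by their cores, of orders $r$ and $\rho$; this changes $u$ by a nonvanishing factor. If $\rho=1$, then $F=u\det Y$ and (\ref{eq:localform}) holds. Let $\rho\geq2$. Take $x=(Y,s)$ as coordinates, with $x_0=0$. Since $\det F$ vanishes to order at least $\rho$ and $\det Y$ to order exactly $r$, we have $\rho\leq r$.

\emph{Step 1: the two orders are equal.} Pass to Taylor series, in the ring $\mathcal R=\C[[Y,\overline Y,s]]$ with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be generated by the minors of order $r-1$ of $Y$, and $\mathfrak b$ by the minors of order $\rho-1$ of $F$. Differentiating $\det Y=u^{-1}\det F$ with respect to the entries of $Y$ gives $\mathfrak a\subset\mathfrak b$.

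The generators of $\mathfrak a$ are homogeneous. So the associated graded ring of $\mathcal R/\mathfrak a$ is the corresponding quotient of the polynomial ring, and by (A) the ideal $\mathfrak a$ is prime of height $4$. The ideal $\mathfrak b$ is proper, since $F(0)=\0$. By (B) it lies in a prime of height at most $4$. That prime contains $\mathfrak a$ and hence equals $\mathfrak a$. Therefore $\mathfrak a=\mathfrak b$.

The $r^2$ generators of $\mathfrak a$ are linearly independent forms of the same degree, so $\dim\mathfrak a/\mathfrak m\mathfrak a=r^2$. Since $\mathfrak b$ has $\rho^2$ generators, we conclude that $\rho=r$.

\emph{Step 2: the linear part.} Write the linear part of $F$ as $\Phi_1(Y)+\Phi_2(w)$, where $w=(\overline Y,s)$ and $\Phi_1$, $\Phi_2$ are complex linear. The terms of degree $r$ in $\det F=u\det Y$ give
\[
\det(\Phi_1(Y)+\Phi_2(w))=u(0)\det Y,
\]
a polynomial identity in the independent variables $Y$ and $w$. Setting $w=0$ shows that $\Phi_1$ is as in (D), and in particular onto. Then $\det(Z+\Phi_2(w))=\det Z$ for all $Z$. This forces $\Phi_2(w)=\0$, because any nonzero matrix can be made nonsingular by adding a singular one. After a constant equivalence, and after renaming $Y^T$ as $Y$ in the second case of (D), we have
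\begin{equation}\label{eq:firstorder}
F(x)=Y+O(\|x\|^2).
\end{equation}
In particular, $F$ is itself a submersion.

\emph{Step 3: integration along rays.} Let $\mathcal E=\sum_ix_i\,\partial/\partial x_i$ be the Euler operator in the real coordinates. Since $\mathcal E\det Y=r\det Y$,
\[
\tr(\adj(F)\,\mathcal EF)=\mathcal E\det F=(r+v)\det F,\qquad v=\mathcal Eu/u .
\]
So $Z=\mathcal EF-(1+v/r)F$ satisfies $\tr(\adj(F)Z)=0$. Lemma \ref{LM=equations}(a), applied to the submersion $F$, yields smooth $S$, $T$ with
\begin{equation}\label{eq:Euler}
\mathcal EF-F=SF+FT .
\end{equation}
By (\ref{eq:firstorder}) the left-hand side is $O(\|x\|^2)$. Hence $S(0)Y+YT(0)=\0$ for all $Y$, which means that $S(0)=-T(0)$ is a multiple of $I$. Subtracting this matrix from $S$ and adding it to $T$, we may assume $S(0)=T(0)=\0$.

The functions $F_t(x)=F(tx)/t$, $S_t(x)=S(tx)/t$ and $T_t(x)=T(tx)/t$ are then smooth for $t\in[0,1]$ and $x$ in a small ball. At $t=0$ the first of them equals $Y$, and (\ref{eq:Euler}) reads $\partial_tF_t=S_tF_t+F_tT_t$. Let $U_t(x)$ and $V_t(x)$ solve $\partial_tU_t=S_tU_t$ and $\partial_tV_t=V_tT_t$, with initial values $I$. They are nonsingular and smooth in $x$. The product $U_tYV_t$ solves the same initial value problem as $F_t$, so $F=U_1YV_1$. This proves (\ref{eq:localform}).

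\emph{Step 4: uniqueness.} Let $r\geq2$. The nullity at $x_0$ distinguishes $\det Y$ from $Y$ and $Y^T$. If $Y\approx Y^T$, then (\ref{eq:compression}) gives constant $U$, $V$ with $Z^T=UZV$ for all $Z\in\C^{r\times r}$. Taking $Z=I$ gives $V=U^{-1}$. Transposition would then preserve the order of products, which is false for $r\geq2$.
\end{proof}

\section{Assembling the strict equivalence}\label{S=global}
Let $L$ be a pencil reduction on an open set $\Omega$. We regard it as a matrix function on $\Omega\times\PP$, and we put
\[
H_r=\{(P,z)\in\Omega\times\PP:\ \dim\ker P(z)\geq r\},\qquad r=1,2 .
\]
Let $G$ be one of the maps $P$, $P^T$, $\det P$. We say that $L$ has \emph{type $G$} if $L_P(z)\approx G(P)(z)$ near every point of $\Omega\times\PP$. By (K1), $K_j(G(P))$ is a pencil reduction of type $G$.

\begin{lemma}\label{LM=type}
If $H_2$ is connected or empty, every pencil reduction has a type. If $H_2$ is not empty, the type is unique.
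\end{lemma}
\begin{proof}
Theorem \ref{TM=local}, with $Y=P(z)$, splits $H_2$ into three disjoint sets according to the relation that holds near a point. Each of them is open in $H_2$, so one of them is all of $H_2$. Outside $H_2$ the cores have order at most one, and all three relations hold.
\end{proof}

\subsection{Intertwiners}\label{SS=intertwiners}
A smooth function $X(P,z)$, $z\in\C^2\setminus\{\0\}$, has \emph{weight} $d$ if $X(P,tz)=t^dX(P,z)$ for all complex $t\neq0$. Thus pencils have weight $1$, and functions on $\Omega\times\PP$ have weight $0$.

Let $L$ and $K$ be pencil reductions of the same type. An \emph{intertwiner} on an open subset of $\Omega\times\PP$ is a pair $(X,X')$ of smooth $nk\times nk$ matrices of weight $0$ such that
\[
XL=KX' .
\]
At each point, $X$ induces a map $[X]:\coker L\to\coker K$, and $X'$ maps $\ker L$ into $\ker K$. The intertwiner is \emph{nondegenerate} at the point if both maps are bijective. The matrices $X$, $X'$ themselves may be singular. This freedom is what allows us to patch intertwiners together.

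\begin{lemma}\label{LM=intertwiners}
Near every point there is a nondegenerate intertwiner. If $(X_0,X_0')$ is nondegenerate at a point, then near that point every intertwiner has the form
\begin{equation}\label{eq:generator}
X=gX_0+KW,\qquad X'=gX_0'+WL,
\end{equation}
with a smooth scalar $g$ and a smooth matrix $W$.
\end{lemma}
\begin{proof}
Outside $H_1$ every intertwiner is nondegenerate, and we can take $g=0$, $W=K^{-1}X$.

Near a point of $H_1$, Theorem \ref{TM=local} brings $L$ and $K$ to the same form $G_0\oplus I$. So we may assume $L=K=G_0\oplus I$, and then $(I,I)$ is a nondegenerate intertwiner. The first block row of $XL=KX'$ reads $X_{11}G_0=G_0X'_{11}$, $X_{12}=G_0X'_{12}$. We have $X_{11}=gI+G_0W_{11}$, trivially if $G_0=\det Y_0$ and by Lemma \ref{LM=equations}(b) otherwise. Hence $X=gI+KW$ for some $W$. Since $K$ is nonsingular on a dense set, $X'=gI+WL$.

For an intertwiner that is nondegenerate at the given point, $g$ does not vanish there. It can therefore replace $(I,I)$ in this representation.
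\end{proof}

Cover $H_1$ by open sets that carry nondegenerate intertwiners $(X_a,X_a')$. By (\ref{eq:generator}), on $H_1$ we have $[X_b]=g_{ab}[X_a]$ wherever both sides are defined, with a unique continuous nonvanishing function $g_{ab}$. So the lines $\C[X_a]$ form a topological line bundle over $H_1$, which we denote by $\mathcal I(L,K)$.

\subsection{Removing the dependence on the eigenvalue parameter}\label{SS=dbar}
On functions of weight $d$, define
\[
\mathcal D=(|\alpha|^2+|\beta|^2)\Big(\beta\frac{\partial}{\partial\overline\alpha}-\alpha\frac{\partial}{\partial\overline\beta}\Big).
\]
This derivation raises the weight by two, and in the chart $\beta=1$ it is $(1+|\lambda|^2)^2\,\partial/\partial\overline\lambda$. It is the Cauchy--Riemann operator of the line bundle $\mathcal O(d)$ on $\PP$. A function of weight $0$ annihilated by $\mathcal D$ is holomorphic on $\PP$, hence independent of $z$.

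For $d\geq-1$ we have $H^1(\PP,\mathcal O(d))=0$. By the theorems of Dolbeault and Hodge \cite[Chapter 0]{GH}, $\mathcal D$ then maps the smooth functions of weight $d$ onto those of weight $d+2$, and it has a continuous linear right inverse. In particular, solutions can be chosen to depend smoothly on the parameter $P$.

\begin{proposition}\label{PROP=assemble}
Let $L$, $K$ be pencil reductions of the same type on an open set $\Omega$. If $\mathcal I(L,K)$ is trivial, then $L$ and $K$ are equivalent on $\Omega$.
\end{proposition}
\begin{proof}
\emph{Step 1: a global intertwiner.} Let $\varphi$ be a continuous nowhere zero section of $\mathcal I(L,K)$. Each point of $H_1$ has a neighborhood with a nondegenerate intertwiner $(X_a,X_a')$, and $[X_a]=\tau_a\varphi$ on $H_1$. After multiplying the intertwiner by a constant and shrinking the neighborhood, we have $\mathrm{Re}\,\tau_a>0$. Complete the cover by the complement of $H_1$, with the zero intertwiner. With a subordinate smooth partition of unity $\chi_a$, put
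\[
(X,X')=\sum_a\chi_a\,(X_a,X_a').
\]
On $H_1$ we get $[X]=(\sum_a\chi_a\tau_a)\varphi\neq0$. So the coefficient $g$ in (\ref{eq:generator}) does not vanish on $H_1$, and $(X,X')$ is nondegenerate everywhere.

\emph{Step 2: two Cauchy--Riemann equations.} Since $\mathcal DL=\mathcal DK=\0$, we have $(\mathcal DX)L=K(\mathcal DX')$. Locally this is an intertwiner multiplied by a nonvanishing scalar of weight $2$. Lemma \ref{LM=intertwiners} and a partition of unity give
\[
\mathcal DX=gX+KW\quad\mbox{on }\Omega\times\PP,
\]
with $g$ of weight $2$ and $W$ of weight $1$. Solve $\mathcal Dh=-g$ for $h$ of weight $0$, and then $\mathcal DT=-e^hW$ for $T$ of weight $-1$. Set
\[
U=e^hX+KT,\qquad V=e^hX'+TL .
\]
Then $(U,V)$ is again a nondegenerate intertwiner, and
\[
\mathcal DU=e^h(-gX+gX+KW)-e^hKW=\0 .
\]
It follows that $K\,\mathcal DV=(\mathcal DU)L=\0$, and $\mathcal DV=\0$ by density. Hence $U$ and $V$ depend only on $P$.

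\emph{Step 3: $U$ and $V$ are nonsingular.} Fix $P$, regular or not, so that $UL(z)=K(z)V$ for all $z$. The matrix $L(z)$ maps $\ker V$ into $\ker U$. It does so injectively, because $V$ is injective on $\ker L(z)$. Similarly, $y^T\mapsto y^TK(z)$ maps the left null space of $U$ into that of $V$. This map is injective, because $[U]$ is onto. So $\ker U$ and $\ker V$ have the same dimension $m$. The restriction $L(z):\ker V\to\ker U$ is therefore an $m\times m$ pencil that is nonsingular at every point of $\PP$. This is possible only if $m=0$.
\end{proof}

\subsection{Proofs of the classification theorems}
It remains to decide when the line bundle is trivial. This depends on the domain.

\subsubsection{\underline{The domain is a shell}}\label{SSS=shell}
\begin{lemma}\label{LM=topology}
If $\Omega$ is a shell, then $H_2$ is nonempty and connected, and every complex line bundle on $H_1$ is isomorphic to the pull-back of a line bundle on $\PP$.
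\end{lemma}
\begin{proof}
Locally in $z$, choose a continuous unitary matrix of order $k+1$ whose first row is proportional to $(\alpha^i\beta^{k-i})_{i=0}^k$. Applied to $(A_0,\ldots,A_k)$, it gives an isometry $P\mapsto(Y,w)$, where $Y$ is a nonzero scalar multiple of $P(z)$ and $w\in\C^{kn^2}$. So $H_r\to\PP$ is a locally trivial bundle with fiber
\[
\{(Y,w):\ \dim\ker Y\geq r,\ \ a<\|(Y,w)\|<b\}.
\]
If $a<0$, the fiber is star shaped. If $a\geq0$, it is homotopy equivalent to the join of the sphere $S^{2kn^2-1}$ with the compact semialgebraic set $\{Y:\dim\ker Y\geq r,\ \|Y\|_F=1\}$. This join is a $2kn^2$-fold suspension, or the sphere itself if that set is empty, and $2kn^2\geq8$. In all cases the fiber is nonempty and $2$-connected.

By the homotopy sequence, $H_r$ is connected and simply connected, and $\pi_2(H_r)\to\pi_2(\PP)$ is an isomorphism. By the Hurewicz and universal coefficient theorems, the projection induces an isomorphism of the second integral cohomology groups. These groups classify the complex line bundles, since $H_1$ is semialgebraic and thus triangulable.
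\end{proof}

\begin{proof}[Proof of Theorem \ref{TM=main}]
By Lemmas \ref{LM=type} and \ref{LM=topology}, $L$ has a unique type $G$. We find $j$ from two singular test polynomials,
\[
P_1(\lambda)=\gamma\begin{pmatrix}R_{n-1}(\lambda^k)\\ \0_{1\times n}\end{pmatrix},\qquad P_2=P_1^T,
\]
where $\gamma>0$ is chosen so that both lie in $\Omega$. They have nullity one at every point of $\PP$. So do $G(P_i)$, $L_{P_i}$ and all the pencils $K_j(G(P_i))$.

Let $\eta(\cdot)$ denote the single left minimal index of such a polynomial. A minimal left null vector identifies the cokernels with the line bundle $\mathcal O(\eta)$. Hence, for any $K$ of type $G$,
\begin{equation}\label{eq:degree}
\deg\ \mathcal I(L,K)|_{\{P_i\}\times\PP}=\eta(K_{P_i})-\eta(L_{P_i}).
\end{equation}
By Lemma \ref{LM=topology} this number is the same for $i=1,2$, and $\mathcal I(L,K)$ is trivial if it is zero. Taking $K=K_0(G(P))$ and using (K2), we obtain an integer $j$ with
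\[
\eta(L_{P_i})=\eta(G(P_i))+j,\qquad i=1,2 .
\]
A minimal index of an $nk\times nk$ pencil lies between $0$ and $nk-1$. If $G$ is $P$ or $P^T$, the two values of $\eta(G(P_i))$ are $0$ and $(n-1)k$, so that $0\leq j\leq k-1$. If $G=\det P$, both values are $0$, so that $0\leq j\leq nk-1$.

In each case $K=K_j(G(P))$ is defined, and by (K2) the degree (\ref{eq:degree}) is zero for this $K$. Proposition \ref{PROP=assemble} shows that $L$ and $K$ are equivalent. Equivalent reductions have the same type and the same minimal indices at $P_1$, so the listed reductions are mutually inequivalent.
\end{proof}

\subsubsection{\underline{The domain is Zariski open}}
\begin{proof}[Proof of Theorem \ref{TM=Zariski}]
In each chart of $\PP$, the set $H_2$ for the whole space $\Pol_{n,k}$ is the product of an affine space and the irreducible variety of matrices with nullity at least two. It is therefore irreducible, and its part over $\Omega$ is connected or empty. By Lemma \ref{LM=type}, $L$ has a type $G$. Let $K=K_0(G(P))$.

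Let $P_0\in\Omega$ be regular, with distinct eigenvalues $z_i$. Choose disjoint neighborhoods of the points $(P_0,z_i)$ that carry nondegenerate intertwiners. Since $\PP$ is compact, they cover the part of $H_1$ that lies over some neighborhood of $P_0$. There $\mathcal I(L,K)$ is trivial, and Proposition \ref{PROP=assemble} applies.

If $\Omega=\{\det A_k\neq0\}$, all eigenvalues are finite. The map $(P,\lambda)\mapsto(P(\lambda),\lambda,A_1,\ldots,A_k)$ identifies $H_1$ with the product of the cone of singular matrices, an affine space and $GL_n(\C)$. So $H_1$ is homotopy equivalent to the unitary group, whose second integral cohomology is zero. Thus $\mathcal I(L,K)$ is trivial on all of $H_1$.
\end{proof}

\begin{remark}
The equivalence also recovers the eigenvectors, although (\ref{eq:det}) does not mention them. Suppose that $L_P=UK_j(P)V$ and $L_P(\lambda)v=\0$, with $v\neq\0$ and $\lambda$ finite. By (\ref{eq:Kj}), the first $k-j$ blocks of $Vv$ are $\Lambda_{k-1-j}(\lambda)\otimes x$, where $x\neq\0$ and $P(\lambda)x=\0$. For the type $P^T$, the right eigenvectors of the pencil give the left eigenvectors of $P$ in the same way.
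\end{remark}

\section{Backward error analysis}\label{S=BackError}
We first express the stability of the block Kronecker pencils in a form that is invariant under equivalence. The next proposition is a qualitative version of the analysis in \cite{DLPV}, and we include a short proof.

\begin{proposition}\label{PROP=submersion}
The map $\Psi(P,U,V)=UK_j(P)V$, from $\Pol_{n,k}\times GL_{nk}(\C)\times GL_{nk}(\C)$ to the space of $nk\times nk$ pencils, is a submersion at every point.
\end{proposition}
\begin{proof}
It suffices to take $U=V=I$. Let first $P=\0$, and put $q=k-1-j$. The Kronecker form of $K_j(\0)$ consists of $n$ blocks $R_q$ and $n$ blocks $R_j^T$. In the codimension count of Demmel and Edelman \cite{DE}, each pair $(R_q,R_j^T)$ contributes $q+j+2$, and pairs of equal blocks contribute nothing. So the tangent space
\[
\mathcal T=\{\Xi_1K_j(\0)+K_j(\0)\Xi_2\}
\]
to the orbit has complex codimension $n^2(k+1)=\dim\Pol_{n,k}$.

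The linear map $\Delta L\mapsto(\Lambda_j^T\otimes I)\,\Delta L_{11}\,(\Lambda_q\otimes I)$ annihilates $\mathcal T$, and it sends $K_j(\Delta P)-K_j(\0)$ to $\Delta P$. These differences therefore form a complement of $\mathcal T$. So $\Psi$ is a submersion at $P=\0$, and hence for all small $P$. The general case follows from the identity
\[
K_j(tP)=(tI\oplus I)\,K_j(P)\,(I\oplus t^{-1}I),\qquad t\neq0 . \qedhere
\]
\end{proof}

\begin{theorem}\label{TM=stability}
Let $n\geq 2$, and let $Q$ be a reduction of grade $\ell$ on a shell $\Omega$. Exactly one of the following alternatives holds.
\begin{itemize}
\item[(a)] $Q_P$ is a strong $\ell$-ification of $P$ for every $P\in\Omega$, regular or singular. There are a fixed choice $G\in\{P,P^T\}$ and a fixed $j$, $0\leq j\leq k-\ell$, such that the left and the right minimal indices of $Q_P$ are those of $G(P)$ increased by $j$ and by $k-\ell-j$, respectively.

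For each compact $\mathcal C\subset\Omega$ there are $\delta,\kappa>0$, depending on $Q$ and $\mathcal C$, with the following property. If $P\in\mathcal C$ and $\Delta Q\in\Pol_{N,\ell}$, $\|\Delta Q\|\leq\delta$, then $Q_P+\Delta Q$ has the same elementary divisors and minimal indices as $Q_{P+\Delta P}$, for some $\Delta P$ with
\[
\|\Delta P\|\leq\kappa\|\Delta Q\| .
\]
If $\ell=1$, then (\ref{eq:weak}) holds.
\item[(b)] All the matrices $Q_P(z)$ have nullity at most one. There are a regular $P_0\in\Omega$ and $\kappa'>0$ such that, for every small $\varepsilon>0$, some $Q_{P_0}+\Delta Q$ with $\|\Delta Q\|=\varepsilon$ has an eigenvalue $\mu$ for which
\[
\det(P_0+\Delta P)(\mu)=0\quad\Longrightarrow\quad\|\Delta P\|\geq\kappa'\varepsilon^{1/n}.
\]
\end{itemize}
If instead $\Omega$ is Zariski open and some $Q_P(z)$ has nullity at least two, then $Q_P$ is a strong $\ell$-ification of every regular $P\in\Omega$, and the backward error bounds of (a) hold on compact sets of regular polynomials in $\Omega$.
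\end{theorem}
\begin{proof}
By (K1), $L_P=K_0(Q_P)$ is a pencil reduction, and $L_P(z)$ and $Q_P(z)$ have the same nullity. If $\Omega$ is a shell, then $L$ is equivalent to some $K_j(G(P))$ by Theorem \ref{TM=main}.

Let $G$ be $P$ or $P^T$. Apply (K2) to both $K_0(Q_P)$ and $K_j(G(P))$. This shows that $Q_P$ is a strong $\ell$-ification of $P$, with the shifts $j$ and $(k-1-j)-(\ell-1)$. For one of the test polynomials of \S\ref{SSS=shell}, $G(P_i)$ has right minimal index zero. Hence $j\leq k-\ell$.

The map $(P,U,V)\mapsto UL_PV$ differs from $\Psi$ by a diffeomorphism of its domain, so it is a submersion. By the implicit function theorem and compactness, there are $\delta$ and $\kappa$ such that (\ref{eq:weak}) holds for all $P\in\mathcal C$ and $\|\Delta L\|\leq\delta$. Take $\Delta L=K_0(Q_P+\Delta Q)-K_0(Q_P)$, whose norm is $\|\Delta Q\|$. Then $K_0(Q_P+\Delta Q)$ is strictly equivalent to $K_0(Q_{P+\Delta P})$, and (K2) completes the proof of (a).

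Now let $G=\det P$. All nullities are then at most one. Take $P_0=\gamma(\lambda^k-1)I\in\Omega$, $\gamma>0$. The matrix $Q_{P_0}(1)$ has nullity one and $P_0(1)$ has nullity $n$, so (a) fails. Choose unit vectors $v$, $w$ with $v^*\adj(Q_{P_0}(1))w\neq0$, and put $\Delta Q=\varepsilon wv^*$. Then
\[
\det(Q_{P_0}+\Delta Q)(\lambda)=c(P_0)\gamma^n(\lambda^k-1)^n+\varepsilon\,v^*\adj(Q_{P_0}(\lambda))\,w .
\]
As $\varepsilon\to0$ this polynomial has a root $\mu\to1$, and the equation shows that $|\mu^k-1|^n/\varepsilon$ has a positive limit. If $(P_0+\Delta P)(\mu)$ is singular, then
\[
\gamma|\mu^k-1|\leq\|\Delta P(\mu)\|_2\leq\|\Lambda_k(\mu)\|_2\,\|\Delta P\| ,
\]
which proves (b).

Finally, let $\Omega$ be Zariski open. A nullity of at least two excludes the type $\det P$. The argument for (a) is local in $P$, and it applies with Theorem \ref{TM=Zariski} in place of Theorem \ref{TM=main}.
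\end{proof}

\begin{remark}\label{REM=test}
On a shell, the alternative is decided by one rank. Take any $P\in\Omega$ and $z$ with $P(z)=\0$. The nullity of $Q_P(z)$ is $n$ in case (a) and $1$ in case (b).
\end{remark}

\begin{remark}
The dependence of $\kappa$ on the formula cannot be avoided, since a reduction remains a reduction after multiplication by an arbitrarily ill-conditioned constant matrix. The content of (a) is that one constant serves e.g. for all $P$ with $\|P\|=1$, if these lie in $\Omega$. This includes the polynomials that are arbitrarily close to defective or singular ones.
\end{remark}

\section{Examples}\label{S=examples}
In the first two examples $P(\lambda)=\lambda^4A+\lambda^3B+\lambda^2C+\lambda D+E$.

\begin{example}
The solver of \cite{DSG} uses the following quadratification, taken from \cite{DDM}, and its linearization:
\[
Q_P=\begin{pmatrix}\lambda^2A+\lambda B&-I\\ \lambda^2C+\lambda D+E&\lambda^2I\end{pmatrix},\qquad
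L_P=\begin{pmatrix}\lambda A+B&\0&-I&\0\\ \lambda C+D&\lambda I&\0&-I\\ \0&-I&\lambda I&\0\\ E&\0&\0&\lambda I\end{pmatrix}.
\]
At $P=\0$ both have nullity $n$, and their right minimal indices are zero. So the left shifts are $j=2$ for $Q$ and $j=3$ for $L$. Eliminating the blocks $-I$ leaves $P$, hence $L$ is equivalent to $K_3(P)$. By Theorem \ref{TM=main}, any other backward stable pencil reduction of the quartics on a shell, in any number of stages, is equivalent to one of the eight pencils $K_j(P)$, $K_j(P^T)$.

The parameter scaling of \cite{DSG} replaces $P$ by $\theta P(\gamma\nu)$, where $\gamma$ and $\theta$ are computed from the Frobenius norms of the coefficients. After linearization and the substitution $\nu=\lambda/\gamma$, this is a pencil reduction on the set where no coefficient vanishes. It is neither polynomial nor holomorphic in the data, and it falls under Theorem \ref{TM=Zariski}.
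\end{example}

\begin{example}
The following formula is quadratic in the data. It is modeled on the palindromic construction of \cite{HLS}; see also \cite{DHP}. Let
\[
Q_P(\lambda)=\begin{pmatrix}\lambda^2B+\lambda(C+I+AE)+D&\ I-\lambda^2A\\ \lambda^2I-E&\lambda I\end{pmatrix}.
\]
The Schur complement of the block $\lambda I$ is $P(\lambda)/\lambda$. So $\det Q_P=\det P$, and the type is $P$. For $P=\0$ we get $\left(\begin{smallmatrix}\lambda&1\\ \lambda^2&\lambda\end{smallmatrix}\right)\otimes I$, which has nullity $n$ and all minimal indices equal to one.

By Theorem \ref{TM=stability}, these two computations suffice to show that $Q$ is a backward stable strong quadratification of all quartics, and that it increases every minimal index by one. For odd $n$, no strong block minimal bases quadratification \cite{DPV} has these shifts, because the degrees of two dual minimal bases have the same sum.
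\end{example}

The results also apply to constant matrices. Let $\mathrm{Comp}(X)$ be the companion matrix of the characteristic polynomial of $X$, defined by $K_0(\det(\lambda I-X))=\lambda I-\mathrm{Comp}(X)$.

\begin{corollary}\label{COR=matrices}
Let $\phi:\C^{n\times n}\to\C^{n\times n}$ be a smooth map that preserves the characteristic polynomial. Then $\phi(X)=S(X)\,\psi(X)\,S(X)^{-1}$, where $S$ is smooth and nonsingular, and $\psi$ is one of the maps $X$, $X^T$, $\mathrm{Comp}(X)$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{TM=Zariski}, with $k=1$, to $L_P=\lambda I-\phi(-A_1^{-1}A_0)$. For $P=\lambda I-X$ it gives $\lambda I-\phi(X)=U(\lambda I-\psi(X))V$. Comparing the coefficients of $\lambda$ shows that $V=U^{-1}$.
\end{proof}

\begin{example}\label{EX=Lipschitz}
Smoothness cannot be weakened to Lipschitz continuity here. Let $\phi(X)=\|X\|_F\,\mathrm{Comp}(X/\|X\|_F)$ and $\phi(\0)=\0$. This map is positively homogeneous and smooth outside the origin, so it is Lipschitz. It also preserves the characteristic polynomial. However, $\phi(I)$ is not similar to $I$, and $\phi(\0)$ is not similar to $\mathrm{Comp}(\0)$. So $\phi$ has none of the three forms in Corollary \ref{COR=matrices}.
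\end{example}

\section{Concluding remarks}
For square complex matrix polynomials with $n\geq2$, smoothness and the determinant identity (\ref{eq:det}) on a shell leave only finitely many pencil reductions up to equivalence. The backward stable ones are the block Kronecker pencils of $P$ and of $P^T$. To verify a newly proposed linearization or $\ell$-ification of this kind, it is thus enough to compute one determinant and one rank. What remains to be chosen in the design of a solver are the shift $j$ and the transformations $U(P)$, $V(P)$. They govern the sparsity and the size of $\kappa$, so the choice still matters in practice.

We have not treated rectangular polynomials, nor formulas defined only for real or structured coefficients. It would also be useful to know the least smoothness for which the classification holds. Example \ref{EX=Lipschitz} shows that, at least for Theorem \ref{TM=Zariski}, it is more than Lipschitz continuity.

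\begin{thebibliography}{99}

\bibitem{BR} L. Baribeau and T. Ransford. Non-linear spectrum-preserving maps. \emph{Bulletin of the London Mathematical Society}, 32:8--14, 2000.

\bibitem{BV} W. Bruns and U. Vetter. \emph{Determinantal Rings}. Lecture Notes in Mathematics 1327. Springer, 1988.

\bibitem{BDPSZ} M. I. Bueno, F. M. Dopico, J. P\'erez, R. Saavedra, and B. Zykoski. A simplified approach to Fiedler-like pencils via block minimal bases pencils. \emph{Linear Algebra and its Applications}, 547:45--104, 2018.

\bibitem{DE} J. W. Demmel and A. Edelman. The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. \emph{Linear Algebra and its Applications}, 230:61--87, 1995.

\bibitem{DDM} F. De Ter\'an, F. M. Dopico, and D. S. Mackey. Spectral equivalence of matrix polynomials and the index sum theorem. \emph{Linear Algebra and its Applications}, 459:264--333, 2014.

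\bibitem{DH} F. De Ter\'an and C. Hernando. A note on generalized companion pencils in the monomial basis. \emph{Revista de la Real Academia de Ciencias Exactas, F\'isicas y Naturales, Serie A}, 114, 2020.

\bibitem{DHP} F. De Ter\'an, C. Hernando, and J. P\'erez. Structured strong $\ell$-ifications for structured matrix polynomials in the monomial basis. arXiv:2010.06033, 2020.

\bibitem{DLPV} F. M. Dopico, P. W. Lawrence, J. P\'erez, and P. Van Dooren. Block Kronecker linearizations of matrix polynomials and their backward errors. \emph{Numerische Mathematik}, 140:373--426, 2018.

\bibitem{DPV} F. M. Dopico, J. P\'erez, and P. Van Dooren. Block minimal bases $\ell$-ifications of matrix polynomials. arXiv:1803.06306, 2018.

\bibitem{DSG} Z. Drma\v{c} and I. \v{S}ain Glibi\'{c}. An algorithm for the complete solution of the quartic eigenvalue problem. arXiv:1905.07013, 2019.

\bibitem{EN} J. A. Eagon and D. G. Northcott. Ideals defined by matrices and a certain complex associated with them. \emph{Proceedings of the Royal Society A}, 269:188--204, 1962.

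\bibitem{Fiedler} M. Fiedler. A note on companion matrices. \emph{Linear Algebra and its Applications}, 372:325--331, 2003.

\bibitem{Frobenius} G. Frobenius. \"Uber die Darstellung der endlichen Gruppen durch lineare Substitutionen. \emph{Sitzungsberichte der Preussischen Akademie der Wissenschaften}, pages 994--1015, 1897.

\bibitem{GM} V. Goryunov and D. Mond. Tjurina and Milnor numbers of matrix singularities. \emph{Journal of the London Mathematical Society}, 72:205--224, 2005.

\bibitem{GH} P. Griffiths and J. Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem{GN} T. H. Gulliksen and O. G. Neg\aa rd. Un complexe r\'esolvant pour certains id\'eaux d\'eterminantiels. \emph{Comptes Rendus de l'Acad\'emie des Sciences Paris, S\'erie A}, 274:16--18, 1972.

\bibitem{HLS} T.-M. Huang, W.-W. Lin, and W.-S. Su. Palindromic quadratization and structure-preserving algorithm for palindromic matrix polynomials of even degree. \emph{Numerische Mathematik}, 118:713--735, 2011.

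\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl, and V. Mehrmann. Vector spaces of linearizations for matrix polynomials. \emph{SIAM Journal on Matrix Analysis and Applications}, 28:971--1004, 2006.

\bibitem{Malgrange} B. Malgrange. \emph{Ideals of Differentiable Functions}. Oxford University Press, 1966.

\bibitem{Perez} J. P\'erez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285, 2026.

\bibitem{VDD} P. Van Dooren and P. Dewilde. The eigenstructure of an arbitrary polynomial matrix: computational aspects. \emph{Linear Algebra and its Applications}, 50:545--579, 1983.

\bibitem{VDDop} P. Van Dooren and F. M. Dopico. Robustness and perturbations of minimal bases. \emph{Linear Algebra and its Applications}, 542:246--281, 2018.

\end{thebibliography}

\end{document}
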